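# Monopoly, Free Disclosure, and Costly Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist offers a menu of qualities together with a free experiment about the buyer's value. The buyer can then learn more at a posterior-mean separable cost with scale $\gamma$. For smooth and regular priors, we show that full disclosure is never optimal. As $\gamma\to0$, the Mussa–Rosen continuum of products is replaced, to leading order, by a ladder whose rungs are an explicit multiple of $\gamma$ apart. If the Mussa–Rosen menu serves all types, the seller's gain over it is $K\gamma^2+o(\gamma^2)$ for an explicit $K>0$, and interval partitions deliver one sixteenth of this gain in the limit. If that menu excludes some types, the gain is of order $\gamma$. The proofs rest on a sharp bound on how much quality a seller can add by persuasion without provoking learning.

## 1. Introduction

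A firm with a long product line often helps its customers decide what to buy. It estimates their usage, runs a diagnostic, or offers a trial. Such help is free, and the firm decides what it reveals. A customer who finds it too vague can investigate on his own, at some cost. What should the firm reveal, and what should it sell?

Two benchmarks leave this question open. In Mensch, Ravid, and Thereze (2022, henceforth MRT), the buyer pays for everything he learns, and the seller influences him only through her menu. In Bergemann, Heumann, and Morris (2026, henceforth BHM), the seller chooses the buyer's information and he cannot add to it. She then pools values into finitely many intervals.

One might expect that when learning is cheap, the seller may as well reveal everything and offer the menu of Mussa and Rosen (1978). We show that this is right for finite regular priors and wrong for smooth regular ones. In the smooth case, the seller's best policy resembles neither benchmark.

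**The Model.** We add one instrument to the model of MRT. Along with her menu, the seller commits to an arbitrary experiment, whose result only the buyer observes. The buyer can then acquire any further signal. He pays $\gamma$ times the expected increase in a convex function $c$ of his posterior mean.

Disclosure changes the seller's constraints. In MRT, a menu must deter the buyer both from learning more and from learning less than the seller intends. A seller who supplies the information needs only to deter him from learning more. She can steer a buyer to the wrong product, provided his possible regret stays below a bound that is quadratic in the distance between his value and his estimate.

Our main tool, Theorem 1, adds up these constraints. Under any experiment, the quality added by persuasion within an interval of values is at most a constant times the interval's squared length. We find the best constant.

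**Results.** Suppose the prior is smooth and regular. Our first main result, Theorem 2, measures the value of disclosure. The seller earns strictly more than the Mussa–Rosen profit for every $\gamma>0$. If the Mussa–Rosen menu serves all types, her gain for small $\gamma$ is zero without disclosure, about $K\gamma^2/16$ with interval partitions, and about $K\gamma^2$ with unrestricted experiments. She attains the last figure by pooling the values that just miss a product with the highest values that buy it, while revealing the values in between. If the Mussa–Rosen menu excludes some types, the gain is of order $\gamma$.

Our second main result, Theorem 3, describes every optimal product line as $\gamma\to0$, over the types that the Mussa–Rosen menu serves. All but a vanishing share of their purchases cluster on a ladder of qualities. Near type $\theta$, the gap between rungs is asymptotically
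$$6\gamma\,\frac{1-F_0(\theta)}{f(\theta)}\,\frac{c''(\theta)}{\varphi'(\theta)},$$
where $F_0$ is the prior, $f$ its density, and $\varphi$ the virtual value. Production costs do not enter this expression.

Finally, we compare welfare with and without disclosure for small $\gamma$. With a smooth regular prior and no exclusion, both parties gain when the seller supplies the information. With a binary prior, the seller gains and the buyer loses.

**Related Literature.** The environment and the cost function come from MRT, whose low-cost comparative statics concern finite priors and no disclosure. The idea that pooling a short interval saves more in rents than it loses in variety comes from BHM, and the quadratic loss from a coarse menu goes back to Wilson (1989). Here the buyer's option to learn limits the rent saving. This fixes the scale of the pools and overturns the optimality of intervals. Cai, Li, and Wu (2025) study seller-designed information with several products.

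Matysková and Montes (2023) study persuasion of a receiver who can acquire costly information. They show that the sender can restrict attention to beliefs at which the receiver does not learn, and that she weakly benefits from higher learning costs. Lemma 1 applies their argument together with the tangent test of Caplin, Dean, and Leahy (2022), and we do not regard it as new. Wang (2017) shows that a single-product monopolist may use partial disclosure to deter search, and Bizzotto, Rüdiger, and Vigier (2020) study an approval decision with a costly test. These papers do not design a product line. Signals that pair distant states also arise, for different reasons, in Kolotilin, Corrao, and Wolitzky (2025).

## 2. Model

The buyer's value $X$ has distribution $F_0$ and mean $\theta_0$. The convex hull of its support is $\Theta=[\underline\theta,\bar\theta]$. If he buys quality $q\in[0,\bar q]$ at price $t$, he receives $Xq-t$ and the seller receives $t-\kappa(q)$. The production cost $\kappa$ is increasing and twice continuously differentiable, with $\kappa''>0$, $\kappa(0)=0$, $\kappa'(0)<\underline\theta$, and $\kappa'(\bar q)\ge\bar\theta$.

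Let $c$ be three times continuously differentiable on $\Theta$ with $c''>0$, and write
$$D(\theta,m)=c(\theta)-c(m)-c'(m)(\theta-m).$$
A buyer whose belief has mean $m$ can acquire any signal about $X$. If its distribution of posterior means is $F$, it costs $\gamma\int D(\theta,m)\,F(d\theta)$, where $\gamma>0$.

The seller first commits to an experiment about $X$ and to a compact menu of pairs $(q,t)$ containing $(0,0)$. The buyer observes the menu and, privately and at no cost, the experiment's result. He then acquires a signal and picks an item. Ties are broken in the seller's favor.

Let $\Pi(\gamma)$ be the supremum of the seller's profit. Let $\Pi^I(\gamma)$ be the supremum when her experiment must be an **interval partition**, that is, a partition of $\Theta$ into intervals and singletons. Let $\Pi^N(\gamma)$ be the supremum when she discloses nothing, which is the model of MRT. The buyer may learn in all three cases, and $\Pi^N\le\Pi^I\le\Pi$.

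An **allocation** is a nondecreasing function $Q:\Theta\to[0,\bar q]$. Its rent, price, and profit functions are
$$V_Q(\theta)=\int_{\underline\theta}^\theta Q(y)\,dy,\qquad T_Q(\theta)=\theta Q(\theta)-V_Q(\theta),\qquad \pi_Q(\theta)=T_Q(\theta)-\kappa(Q(\theta)).$$
We write $Q_0$, $\Pi_0$, and $U_0$ for the optimal allocation, the profit, and the consumer surplus when the buyer knows $X$.

**Condition 1 (Smoothness and Regularity).** *The prior has a continuously differentiable density $f>0$ on $\Theta$, and $\varphi(\theta)=\theta-(1-F_0(\theta))/f(\theta)$ satisfies $\varphi'>0$ on $\Theta$.*

Under this condition, let $\theta_*=\min\{\theta\in\Theta:\varphi(\theta)\ge\kappa'(0)\}$. Then $Q_0=0$ below $\theta_*$. On $[\theta_*,\bar\theta]$ we have $\kappa'(Q_0)=\varphi$, so the slope $Q_0'=\varphi'/\kappa''(Q_0)$ is continuous and bounded away from zero there. The market is **covered** if $\theta_*=\underline\theta$.

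## 3. Learning-Proof Outcomes

This section reduces the seller's problem to a choice among outcomes in which the buyer does not learn, and bounds what such outcomes can achieve.

An **outcome** $(Q,X,M)$ consists of an allocation and a joint distribution of the value $X\sim F_0$ and an estimate $M$ with $\mathbb E[X\mid M]=M$. Its profit is $\mathbb E\,\pi_Q(M)$. The **regret** of type $\theta$ from buying the product intended for $m$ is
$$R_Q(\theta,m)=V_Q(\theta)-V_Q(m)-Q(m)(\theta-m)=\int_\theta^m\big(Q(m)-Q(y)\big)\,dy .$$

**Definition 1.** *An outcome is **learning-proof** if, almost surely,*
$$R_Q(\theta,M)\le\gamma D(\theta,M)\quad\text{for every }\theta\text{ between }X\text{ and }M.\tag{1}$$

**Lemma 1.**

*(i) The seller can implement any learning-proof outcome by disclosing $M$, after which the buyer acquires nothing.*

*(ii) Fix any menu, experiment, and best response. Let $V$ be the menu's indirect utility and $M$ the buyer's final estimate. There is an allocation $Q$ with $V_Q=V-V(\underline\theta)$ such that $(Q,X,M)$ is learning-proof and yields weakly higher profit. If $F_0$ is atomless, the buyer's original purchase has quality $Q(M)$ almost surely.*

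Thus $\Pi(\gamma)$ is the supremum of profit over learning-proof outcomes.

The cost-compensating allocations of MRT satisfy (1) with equality, apart from the bounds on quality. They rise at rate $\gamma c''$ wherever the buyer pools. Buyers who overestimate their value therefore buy more, buyers who underestimate it buy less, and the two effects nearly cancel. With disclosure the allocation can be flat above the estimate, so that underestimates cost the seller nothing. The next theorem bounds what she can gain in this way.

**Theorem 1.** *Let $(Q,X,M)$ be learning-proof. Let $Y$ be a Borel set such that, on the event $\{M\in Y\}$, $X$ lies almost surely in an interval $I\subseteq\Theta$ of length $L$. Suppose that on $I$ the prior has a density bounded by $\bar f$, and that $c''\le\bar c$. Then*
$$\mathbb E\big[(Q(M)-Q(X))_+\,;\,M\in Y\big]\le\tfrac12\,\gamma\bar f\bar c\,L^2,$$
*and the same bound holds for $(Q(X)-Q(M))_+$.*

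For intuition, suppose $Q$ has a single jump, near the bottom of $I$. The quality added by moving types across the jump is at most $\bar f$ times the regret of the lowest type moved. That regret can approach $\gamma\bar cL^2/2$ if his estimate is near the top of $I$. The ladder constructed in Section A.5 does this, so the constant is sharp.

The difficulty lies in allocations with many jumps, where overlapping pools can use the same stretch of types more than once. The proof limits this overlap through Bayes' rule: moving many types up requires many high types to pool them with.

## 4. The Value of Disclosure

This section compares the three profit functions. Under Condition 1, define on $[\theta_*,\bar\theta]$
$$a=(1-F_0)\,c'',\qquad b=\frac{f\,(\varphi')^2}{\kappa''(Q_0)},\qquad K=\frac32\int_{\theta_*}^{\bar\theta}\frac{a(\theta)^2}{b(\theta)}\,d\theta .$$

**Theorem 2.** *Suppose Condition 1 holds.*

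*(i) $\Pi$ is nondecreasing, and $\Pi(\gamma)>\Pi_0$ for every $\gamma>0$. In particular, full disclosure is never optimal.*

*(ii) If the market is covered, then $\Pi^N(\gamma)=\Pi_0$ for all sufficiently small $\gamma$, and as $\gamma\to0$,*
$$\Pi^I(\gamma)=\Pi_0+\frac K{16}\gamma^2+o(\gamma^2),\qquad \Pi(\gamma)=\Pi_0+K\gamma^2+o(\gamma^2).$$

*(iii) If the market is not covered, then for all sufficiently small $\gamma$, both $\Pi^I(\gamma)-\Pi_0$ and $\Pi(\gamma)-\Pi_0$ lie between two fixed positive multiples of $\gamma$.*

To understand part (ii), suppose the seller offers one product to an interval of types $[x,x+H)$. The lost variety costs her about $bH^3/24$. In exchange she creates a jump in quality at $x$, across which she can move a thin layer of lower types.

If she pools this layer with the whole interval, the estimate is about $x+H/2$, and (1) allows a regret of about $\gamma c''H^2/8$. If she pools it only with types near $x+H$, the estimate is twice as far away, and the permitted regret is four times as large. Each unit of added quality earns the markup $(1-F_0)/f$. Her net gain per unit length of types is therefore about
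$$\rho\gamma aH-\frac{bH^2}{24},\tag{2}$$
with $\rho=1/8$ under the first policy and $\rho=1/2$ under the second. The maximum is $6\rho^2\gamma^2a^2/b$, attained at $H=12\rho\gamma a/b$. This explains the factor of sixteen. Most of the proof consists of showing that no other combination of menu and experiment does better.

Part (iii) has a similar source. Excluded types already form a long interval on which quality is flat, and the seller can exploit it by adding a basic product with quality of order $\gamma$.

**Example (Uniform types and quadratic costs).** Let $X$ be uniform on $[1,2]$, $\kappa(q)=q^2/2$, and $c''=1$. Then $Q_0(\theta)=2\theta-2$, $a(\theta)=2-\theta$, and $b=4$. Up to $o(\gamma^2)$, profit is $\frac23$ without disclosure, $\frac23+\frac{\gamma^2}{128}$ with interval partitions, and $\frac23+\frac{\gamma^2}{8}$ with unrestricted experiments. ■

## 5. Quality Ladders

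This section shows that the ladder behind (2) is necessary for optimality, whether or not the market is covered. Call a family of learning-proof outcomes $(Q_\gamma,X,M_\gamma)$ **near-optimal** if its profit is $\Pi(\gamma)-o(\gamma^2)$ as $\gamma\to0$. Let $h=6a/b$.

**Theorem 3.** *Suppose Condition 1 holds, and take any near-optimal family. Fix $[\alpha,\beta]\subset(\theta_*,\bar\theta)$ and $\varepsilon>0$. For all sufficiently small $\gamma$, there are disjoint intervals $C_j\subseteq[\alpha,\beta]$, with midpoints $\theta_j$ and total length at least $\beta-\alpha-\varepsilon$, such that:*

*(i) the length of $C_j$ is within $\varepsilon\gamma$ of $\gamma h(\theta_j)$;*

*(ii) on $C_j$, the allocation $Q_\gamma$ is within $\varepsilon\gamma$ of the constant $Q_0(\theta_j)$;*

*(iii) the probability that $X\in C_j$ and $M_\gamma\notin C_j$ for some $j$ is at most $\varepsilon$.*

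So, apart from a vanishing share, the buyers with values in $C_j$ purchase the same quality up to $o(\gamma)$. Neighboring rungs differ by about $\gamma hQ_0'$, which is the expression in the introduction. The product line is sparse where learning costs are strongly curved and where markups are high. In the example, the gap near quality $q$ is about $\frac32\gamma(2-q)$.

When the market is not covered, Theorem 2 determines only the order of the seller's gain, and the ladder's contribution is much smaller than that gain. We therefore prove Theorem 3 by a local comparison. We keep the outcome unchanged below a carefully chosen type and replace it with a ladder above.

## 6. Who Benefits from Disclosure?

We now compare the buyer's surplus with and without disclosure. Throughout, a learning-proof outcome is implemented as in Lemma 1(i), so the buyer pays no learning cost.

**Proposition 1.** *Suppose Condition 1 holds and the market is covered. Along any near-optimal family, the buyer's surplus is $U_0+o(\gamma)$. Without disclosure, his surplus at the seller's optimum is $U_0-\gamma\,\mathbb E D(X,\theta_0)$ for all sufficiently small $\gamma$. Hence both parties strictly gain from disclosure when $\gamma$ is small.*

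The buyer saves a first-order learning cost, and the seller's manipulation has no first-order effect on him.

Finite priors behave differently. Following MRT, call a prior with support $\theta_1<\dots<\theta_n$ **finite and regular** if its virtual values
$$v(\theta_i)=\theta_i-(\theta_{i+1}-\theta_i)\frac{\Pr(X>\theta_i)}{\Pr(X=\theta_i)}\quad(i<n),\qquad v(\theta_n)=\theta_n,$$
are strictly increasing and exceed $\kappa'(0)$ for $i\ge2$.

**Proposition 2.** *Suppose the prior is finite and regular. For all sufficiently small $\gamma$, $\Pi(\gamma)=\Pi_0$, and every optimal learning-proof outcome has $M=X$ almost surely.*

Without disclosure, small learning costs push profit strictly below $\Pi_0$ for such priors (MRT, Theorem 4). If the prior is binary, they also push the buyer's surplus strictly above $U_0$ (MRT, Corollary 2). In that case the seller gives away all the information, and doing so hurts the buyer. He loses the rent she used to pay him for learning.

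## 7. Concluding Remarks

**Large learning costs.** Take a finite interval partition whose elements have lower endpoints $l_j$ and means $m_j$, and take quality increments $\Delta_j\ge0$. A seller whose buyer cannot learn places the $j$th jump of $Q$ at $m_j$. Let $g=\gamma\min c''$, and place the jump instead at $\max\{l_j,\ m_j-\Delta_j/(2g)\}$. The outcome is learning-proof, because $\Delta_jy-\Delta_j^2/(2g)\le gy^2/2$ for all $y$. Revenue falls by at most $\bar q^2/(2g)$. Thus $\Pi(\gamma)$ converges to the value in BHM as $\gamma\to\infty$ whenever a finite interval partition solves their problem.

**Free attention.** We assume that the buyer absorbs the seller's message at no cost, and that his cost function $c$ does not depend on the message. The first assumption is what removes the seller's need to pay for learning.

**What remains open.** Theorem 3 shows that sales cluster on a ladder as $\gamma\to0$. It does not show that the optimal menu is finite or countable at a fixed $\gamma$. When the market is not covered, we have not determined the constant in Theorem 2(iii) or the best products for the previously excluded types.

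## A. Proofs Appendix

### A.1. Proof of Lemma 1

(i) Offer the closure of $\{(Q(\theta),T_Q(\theta)):\theta\in\Theta\}\cup\{(0,0)\}$, whose indirect utility is $V_Q$, and disclose $M$. After almost every message $m$, the buyer's belief has mean $m$, and (1) holds on the convex hull of its support by continuity. Any signal $F$ that he can acquire lives on this hull and has mean $m$. Its gross value is therefore
$$\int V_Q\,dF-V_Q(m)=\int R_Q(\theta,m)\,F(d\theta),$$
which is at most its cost.

(ii) Let $Q(\theta)$ be the quality of a most profitable item among those optimal for estimate $\theta$. Then $Q$ is nondecreasing and $V_Q=V-V(\underline\theta)$. Since $V(\underline\theta)\ge0$, the original profit is at most $\mathbb E\,\pi_Q(M)$.

The cost of two successive signals is the sum of their expected costs. So, almost surely, no further signal is profitable at the buyer's final belief. Take such a belief $\nu$, nondegenerate, with mean $m$ and chosen item $(q,t)$. Let $\theta$ be interior to the convex hull of its support.

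For small $\epsilon>0$, there is a binary signal that gives estimate $\theta$ with probability $\epsilon$, and otherwise gives an estimate within $O(\epsilon)$ of $m$. It costs $\epsilon\gamma D(\theta,m)+O(\epsilon^2)$. The buyer can reoptimize after the first realization and keep $(q,t)$ after the second. Hence
$$V(\theta)-(\theta q-t)\le\gamma D(\theta,m).$$
The left side is nonnegative and $m$ is interior to the hull, so $V$ is differentiable at $m$ and $q=V'(m)=Q(m)$. The display is then (1).

At a degenerate belief we have $M=X$, and (1) is trivial. If $F_0$ is atomless, $X$ is almost surely an interior point at which $V$ is differentiable, so again $q=Q(M)$. ∎

### A.2. Proof of Theorem 1

We prove the first bound. The second follows by reflecting both types and qualities.

Let $\sigma$ be the law of $(X,M)$ restricted to $\{M\in Y\}$. It is carried by $I\times I$, where we may take $I$ closed. Translate $I$, and divide types by $L$, mass by $\bar fL$, and quality by $\gamma\bar cL$. Then $I=[0,1]$, and:

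- the first marginal of $\sigma$ has density at most one;
- $\int(x-m)\mathbf 1\{m\ge u\}\,d\sigma=0$ for every $u$;
- for $\sigma$-almost every pair with $x<m$, we have $R_Q(\theta,m)\le(m-\theta)^2/2$ for all $\theta\in[x,m]$.

Let $\mu$ be the Stieltjes measure of $Q$. Letting $\theta\uparrow m$ in the last property shows that $Q$ is left-continuous at $m$. That property therefore reads
$$\int_{(\theta,m)}(t-\theta)\,\mu(dt)\le\tfrac12(m-\theta)^2\qquad\text{for all }\theta\in[x,m].\tag{3}$$

Say that a pair **crosses** $t$ if $x<t<m$, and let $N(t)$ be the mass of such pairs. Since $Q$ is continuous at almost every $x$,
$$\int(Q(m)-Q(x))_+\,d\sigma=\int N\,d\mu .$$
We must show that this is at most $1/2$. The function $N$ is lower semicontinuous by Fatou's lemma. The density bound gives $N(t)\le t$, and also $N(t)\le N(z)+t-z$ for $t\ge z$.

Fix $\epsilon>0$ and put $\omega(t)=2\min\{t,1-t\}+2\epsilon$.

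**Claim.** *If $N(z)>0$, there is $m>z$ such that $N>0$ on $[z,m)$ and $\int_{[z,m)}N\,d\mu\le\int_z^m\omega(t)\,dt$.*

*Proof.* Write $n=N(z)$ and $g(s)=ns/(n+s)$. The function $g$ is increasing and smaller than $n$. Call a pair crossing $z$ **deep** if $z-x\ge g(m-z)$. Deep pairs have mass at least $n-g(1)>0$. Let $s_0$ be the essential infimum of $m-z$ over deep pairs, and put $g_0=g(s_0)$ and $u=z+s_0$.

We first show that $1-u\ge n$. Almost every crossing pair with $z-x\ge g_0$ has $m\ge u$, since otherwise it would be deep with $m-z<s_0$. These pairs have mass at least $n-g_0$, and $z-x$ has density at most one. Therefore
$$\int(u-x)_+\mathbf 1\{m\ge u\}\,d\sigma\ \ge\ \int_{g_0}^n(s_0+y)\,dy\ \ge\ \tfrac12(n-g_0)(n+s_0)\ =\ \tfrac12n^2.$$
Moreover, $\int(x-u)\mathbf 1\{m\ge u\}\,d\sigma=\int(m-u)_+\,d\sigma\ge0$. So the left side of the display is at most $\int(x-u)_+\,d\sigma\le(1-u)^2/2$. Hence $1-u\ge n$.

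Now choose a deep pair $(x,m)$ in the support of $\sigma$ that satisfies (3) and has $s:=m-z<s_0+\epsilon$. Because the pair is in the support, $N>0$ on $[z,m)$. Put $\theta=z-g(s)\ge x$. For $t\in[z,m)$,
$$N(t)\le n+t-z\le\frac n{g(s)}(t-\theta).$$
Applying (3) gives
$$\int_{[z,m)}N\,d\mu\ \le\ \frac{n\,(s+g(s))^2}{2g(s)}\ =\ 2ns+\frac{s^3}{2(n+s)}\ \le\ 2ns+\frac{s^2}2 .$$
Finally, $z\ge n$ and $1-m+\epsilon\ge n$. Thus $\omega(t)\ge2n+2\min\{t-z,m-t\}$ on $[z,m]$, and this lower bound integrates to $2ns+s^2/2$. The claim follows.

Let $(t_0,t_1)$ be a component of the open set $\{N>0\}$, and take $z_0\in(t_0,t_1)$. Consider the set of $y\in[z_0,t_1]$ with $\int_{[z_0,y)}N\,d\mu\le\int_{z_0}^y\omega$. It contains $z_0$ and is closed under increasing limits, so it has a largest element. By the claim, this element is $t_1$. Letting $z_0\downarrow t_0$ and summing over components gives
$$\int N\,d\mu\le\int_0^1\omega=\tfrac12+2\epsilon .$$
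Since $\epsilon$ is arbitrary, the proof is complete. ∎

### A.3. Two Known Results

Consider a signal about an atomless prior on a compact interval, with estimate $M\sim F$. Call $z$ **separating** if $\mathbb E(X-z)_+=\mathbb E(M-z)_+$. The other types form an open set, whose components are the **pooling intervals**.

Apply the equality case of Jensen's inequality at a countable dense set of separating types. It shows that, almost surely, no separating type is interior to the convex hull of the posterior's support. Hence, almost surely, either $X=M$, or $X$ and $M$ lie in the same pooling interval.

We use the following two results.

**(F1)** (Dworczak and Martini 2019; Dizdar and Kováč 2020.) If $\Phi$ is Lipschitz and $F$ maximizes $\int\Phi\,dF$ over signals, there is a convex function $P\ge\Phi$ that equals $\Phi$ on the support of $F$ and is affine on every pooling interval.

**(F2)** (MRT, Theorem 1.) Suppose there is no disclosure and $F$ is optimal for the buyer under the allocation $\hat Q$. Then $F$ is also optimal under an allocation $Q=\min\{(p+\gamma c')_+,\bar q\}$, where $p$ is nondecreasing and constant on each pooling interval, such that $Q=\hat Q$ and $V_Q\le V_{\hat Q}$ on the support of $F$.

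### A.4. Cells

Condition 1 holds from here through the proof of Proposition 1. The letters $A$ and $B$ denote positive constants that depend only on $F_0$, $\kappa$, $c$, and $\bar q$, and may change from line to line. Limits are taken as $\gamma\to0$, and we drop the subscript $\gamma$ from outcomes.

The usual integration by parts writes the profit of any outcome as
$$\mathbb E\,\pi_Q(M)=\Pi_0-\int_\Theta\lambda+G,\qquad G=\mathbb E[\pi_Q(M)-\pi_Q(X)],\tag{4}$$
where
$$\lambda=f\cdot\big[(\varphi Q_0-\kappa(Q_0))-(\varphi Q-\kappa(Q))\big]\ \ge\ B(Q-Q_0)^2 .$$
On $[\theta_*,\bar\theta]$ we also have $\lambda\le A(Q-Q_0)^2$. By incentive compatibility and the mean value theorem,
$$\pi_Q(m)-\pi_Q(x)=(\xi-\kappa'(\zeta))\,(Q(m)-Q(x))\tag{5}$$
for some $\xi$ between $x$ and $m$ and some $\zeta$ between $Q(x)$ and $Q(m)$. Theorem 1 with $Y=I=\Theta$ therefore gives
$$|G|\le A\gamma\quad\text{for every learning-proof outcome.}\tag{6}$$

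For the rest of this subsection, fix a learning-proof family with profit at least $\Pi_0-o(\gamma^2)$. By (4) and (6), $\int_\Theta\lambda=O(\gamma)$. Since $Q$ is monotone and $Q_0$ is continuous, $Q\to Q_0$ uniformly on compact subsets of $(\underline\theta,\bar\theta)$.

Put $\eta=\sqrt\gamma$, and assume $\eta<1/2$. For each $m$, let $[\ell(m),r(m)]$ be the largest interval in $\Theta$ containing $m$ on which $R_Q(\cdot,m)\le\gamma D(\cdot,m)$. When $\ell<m<r$, define
$$J(m)=\big(\ell+\eta(m-\ell),\ r-\eta(r-m)\big).$$
The **cells** are the components of the union of these open intervals. For a cell $C$, let $H=H_C$ be its length and $\theta_C$ its midpoint. Let $C^+$ be the set of types within $2\eta H$ of $C$, and put
$$G_C=\mathbb E[\pi_Q(M)-\pi_Q(X)\,;\,M\in C],\qquad d_C=Q(\theta_C)-Q_0(\theta_C).$$

If $J(m)\subseteq C$, then $[\ell(m),r(m)]\subseteq C^+$. A nondegenerate posterior puts mass on both sides of its mean. So, almost surely, $X\ne M$ implies that $M$ lies in a cell $C$ and $X\in C^+$. In particular, $G=\sum_CG_C$.

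**Lemma 2.** *For all sufficiently small $\gamma$:*

*(a) On every cell, $Q$ varies by at most $A\eta H$, and $|G_C|\le A\gamma H^2$.*

*(b) Every cell in $[\theta_*,\bar\theta]$ has $\int_C\lambda\ge BH^3$. Moreover, $\sup_C|C\cap[\theta_*,\bar\theta]|\to0$, where the supremum is over all cells.*

*(c) Fix $[\alpha,\beta]\subset(\theta_*,\bar\theta)$. Uniformly over cells in $[\alpha,\beta]$, with all functions evaluated at $\theta_C$,*
$$\int_C\lambda=(1+o(1))\Big(\frac{bH^3}{24}+\frac{f\kappa''(Q_0)}2Hd_C^2\Big),\qquad G_C\le(1+o(1))\,\rho\gamma aH^2,$$
*where $\rho=1/2$. If the outcomes come from interval partitions through Lemma 1(ii), one can take $\rho=1/8$.*

*Proof.* (a) By monotonicity,
$$\eta(m-\ell)\big[Q(m)-Q(\ell+\eta(m-\ell))\big]\le R_Q(\ell,m)\le A\gamma(m-\ell)^2,$$
and a similar inequality holds to the right of $m$. So $Q$ varies by at most $A\eta|J(m)|$ on $J(m)$. Any compact subinterval of $C$ has a finite cover by intervals $J(m)\subseteq C$ in which no point is covered more than twice. Summing over this cover gives the first assertion. The second follows from (5) and Theorem 1 with $Y=C$ and $I=C^+$.

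(b) On an interval of length $H$ in $[\theta_*,\bar\theta]$, the $L^2$ distance from $Q_0$ to any constant is at least $BH^{3/2}$. By (a), $Q$ is within $A\eta H^{3/2}$ of a constant in $L^2(C)$. This gives the first assertion. The second holds because $Q$ varies by at most $A\eta$ on any cell, while it converges to $Q_0$, whose slope on $[\theta_*,\bar\theta]$ is bounded away from zero.

(c) By (a), (b), and the continuity of $Q_0'$, for $\theta\in C$ we have
$$Q(\theta)-Q_0(\theta)=d_C-Q_0'(\theta_C)(\theta-\theta_C)+o(H).$$
Taylor's theorem gives $\lambda=(1+o(1))\frac12f\kappa''(Q_0)(Q-Q_0)^2$ on $C$. Integrating yields the first formula.

On $C^+$, the factor $\xi-\kappa'(\zeta)$ in (5) equals $\theta_C-\varphi(\theta_C)+o(1)$. Using both bounds of Theorem 1 for the error term,
$$G_C=\frac{1-F_0(\theta_C)}{f(\theta_C)}\,\mathbb E[Q(M)-Q(X)\,;\,M\in C]+o(\gamma H^2).\tag{7}$$
Since $|C^+|\le(1+4\eta)H$, Theorem 1 gives the second formula with $\rho=1/2$.

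Now suppose the seller uses an interval partition. Apply (F1) to $\Phi=V_Q-\gamma c$ within each of its nondegenerate elements. This produces countably many disjoint open intervals $I=(l_I,r_I)$ such that, almost surely, either $X=M$ or both lie in the same $I$. On each $I$, there is an affine function $P$ such that $\psi=P-V_Q+\gamma c$ is nonnegative and vanishes at almost every realized estimate $m\in I$.

At such an $m$, convexity of $V_Q$ forces $Q(m)=P'+\gamma c'(m)$. Therefore, on $I$,
$$0\le\psi=\gamma D(\cdot,m)-R_Q(\cdot,m)\le\gamma D(\cdot,m).$$
It follows that $I\subseteq[\ell(m),r(m)]$ and that $J(m)$ contains the midpoint of $I$. So these estimates all lie in a single cell $C$, and $I\subseteq C^+$.

On $\{X\in I\}$ we have, almost surely,
$$Q(M)-Q(X)=\psi'(X)+\gamma\big(c'(M)-c'(X)\big).$$
The last term contributes $O(\gamma|I|^3)$ to the expectation, because $\mathbb E[X\mid M]=M$ and $c'''$ is bounded. Integrating the first term by parts gives
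$$\mathbb E[Q(M)-Q(X)\,;\,X\in I]\le f(r_I)\,\psi(r_I)+O(\gamma|I|^3).$$
Some such estimate $m$ is at least $\mathbb E[X\mid X\in I]=r_I-(\frac12+o(1))|I|$. Hence
$$\psi(r_I)\le\gamma D(r_I,m)\le(1+o(1))\,\gamma c''(\theta_C)\,|I|^2/8.$$
The intervals assigned to $C$ satisfy $\sum|I|^2\le|C^+|^2$. Substituting in (7) gives $\rho=1/8$. ∎

We next sum over cells. For $z\in[\theta_*,\bar\theta)$, let
$$S(z)=\sum_{C\subseteq[z,\bar\theta]}G_C-\int_z^{\bar\theta}\lambda .$$
By Lemma 2(a) and (b), every cell in $[\theta_*,\bar\theta]$ satisfies
$$G_C-\tfrac12\int_C\lambda\ \le\ A\gamma^2H.\tag{8}$$
Consequently,
$$S(z)\le A\gamma^2-\tfrac12\int_z^{\bar\theta}\lambda.\tag{9}$$

Write $h_\rho=12\rho a/b$ and $k_\rho=6\rho^2a^2/b$, so that
$$\rho\gamma aH^2-\frac{bH^3}{24}=H\Big[\gamma^2k_\rho-\frac b{24}(H-\gamma h_\rho)^2\Big].$$
For $[\alpha,\beta]\subset(\theta_*,\bar\theta)$, let $\Omega$ be the union of the cells contained in $[\alpha,\beta]$. Define the nonnegative quantity
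$$W(\alpha,\beta)=\gamma^2\int_{[\alpha,\beta]\setminus\Omega}k_\rho+\sum_{C\subseteq[\alpha,\beta]}H\Big[\frac b{24}(H-\gamma h_\rho)^2+\frac{f\kappa''(Q_0)}2d_C^2\Big].$$

**Lemma 3.** *If $z\in[\theta_*,\alpha]$, possibly depending on $\gamma$, satisfies $\int_z^{\bar\theta}\lambda=O(\gamma^2)$, then*
$$S(z)\le\gamma^2\int_\alpha^\beta k_\rho-W(\alpha,\beta)+A\gamma^2(\alpha-\theta_*+\bar\theta-\beta)+o(\gamma^2).$$

*Proof.* Apply Lemma 2(c) and the identity above to the cells in $[\alpha,\beta]$. The errors sum to $o(1)\sum_C(\gamma H^2+\int_C\lambda)$. This is $o(\gamma^2)$, because $\gamma H^2\le\gamma^2H+H^3$ and $\sum_C H^3\le A\int_z^{\bar\theta}\lambda$. Since the cells shrink uniformly, $\sum_CHk_\rho(\theta_C)=\int_\Omega k_\rho+o(1)$.

The other cells in $[z,\bar\theta]$ have total length at most $\alpha-\theta_*+\bar\theta-\beta+o(1)$, and (8) bounds their contribution. Everywhere else, use $\lambda\ge0$. ∎

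### A.5. Constructing the Ladder

**Lemma 4.** *Fix $[\alpha,\beta]\subset(\theta_*,\bar\theta)$ and $\rho\in\{1/8,1/2\}$. For small $\gamma$, there are learning-proof outcomes $(\tilde Q,X,\tilde M)$ with profit*
$$\Pi_0+\gamma^2\int_\alpha^\beta k_\rho+o(\gamma^2).$$
*The estimate $\tilde M$ is a function of $X$. Outside $[\alpha,\beta]$, values are revealed and $\tilde Q=Q_0$. For $\rho=1/8$, the experiment is an interval partition.*

*Proof.* Let $x_0=\alpha$, $H_j=\gamma h_\rho(x_j)$, and $x_{j+1}=x_j+H_j$, stopping at the last $x_n\le\beta$. Set $\tilde Q=Q_0(x_j+H_j/2)$ on $[x_j,x_{j+1})$ for $j<n$, and $\tilde Q=Q_0$ elsewhere. For $1\le j<n$, the jump $\Delta_j$ of $\tilde Q$ at $x_j$ is of exact order $\gamma$. Fix $\epsilon\in(0,1)$ and put
$$w_j=(1-\epsilon)\,\rho\gamma c''(x_j)H_j^2/\Delta_j,\qquad w_n=0,$$
so that $w_j=O(\gamma^2)$.

For each $1\le j<n$, pool the values in the set
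$$\begin{cases}[x_j-w_j,\ x_{j+1}-w_{j+1})&\text{if }\rho=1/8,\\[2pt] [x_j-w_j,\ x_j)\ \cup\ [x_{j+1}-2\gamma^{3/2},\ x_{j+1}-\gamma^{3/2})&\text{if }\rho=1/2,\end{cases}$$
and reveal all other values. For small $\gamma$ these sets are disjoint. Their means satisfy $m_j\in(x_j,x_{j+1})$ and, uniformly in $j$,
$$m_j-x_j=(1+o(1))\sqrt{2\rho}\,H_j.$$

The regret $R_{\tilde Q}(\theta,m_j)$ is zero on $[x_j,x_{j+1})$. For $\theta\in[x_j-w_j,x_j)$ and small $\gamma$, it equals
$$\Delta_j(x_j-\theta)\le\Delta_jw_j\le\gamma D(x_j,m_j)\le\gamma D(\theta,m_j).$$
So the outcome is learning-proof.

Only the types in $[x_j-w_j,x_j)$ change products. By (5), they contribute $(1-\epsilon+o(1))\rho\gamma a(x_j)H_j^2$ to $G$. Each step contributes $(1+o(1))b(x_j)H_j^3/24$ to $\int\lambda$. Since $\rho ah_\rho=2k_\rho$ and $bh_\rho^2/24=k_\rho$, equation (4) gives a profit of
$$\Pi_0+(1-2\epsilon)\gamma^2\int_\alpha^\beta k_\rho+o(\gamma^2).$$
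Now let $\epsilon$ tend to zero sufficiently slowly with $\gamma$. ∎

### A.6. Proof of Theorem 2

**Part (i).** Raising $\gamma$ relaxes (1), so $\Pi$ is nondecreasing by Lemma 1. Lemma 4 gives $\Pi(\gamma)>\Pi_0$ for small $\gamma$, and hence for all $\gamma>0$. Full disclosure yields at most $\Pi_0$.

**Part (ii), with disclosure.** Note that $\int_\Theta k_{1/2}=K$ and $\int_\Theta k_{1/8}=K/16$. Letting $[\alpha,\beta]$ exhaust $\Theta$ in Lemma 4 gives the two lower bounds.

For the upper bounds, it suffices to consider families with profit at least $\Pi_0$. Because the market is covered, profit equals $\Pi_0+S(\underline\theta)$. By (9), $\int_\Theta\lambda=O(\gamma^2)$. Apply Lemma 3 with $z=\underline\theta$, drop $W$, and let $[\alpha,\beta]$ exhaust $\Theta$.

**Part (ii), without disclosure.** For small $\gamma$, the function $V_{Q_0}-\gamma c$ is convex. Full learning is then a best response to $Q_0$, so $\Pi^N(\gamma)\ge\Pi_0$.

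Conversely, take $Q$ as in (F2), and let $I$ be a pooling interval. On $I$, the allocation is $A\gamma$-Lipschitz. As in Lemma 2(b), this gives $\int_I\lambda\ge B|I|^3$ for small $\gamma$.

The function $\pi_Q$ is continuous on $I$. It is constant where $Q=0$ and where $Q=\bar q$. In between, its derivative is $(\theta-\kappa'(Q))\gamma c''$, and its second derivative is at least $-A\gamma$. Its kinks are convex, because $\kappa'(0)<\underline\theta$ and $\kappa'(\bar q)\ge\bar\theta$. Thus $\pi_Q(\theta)+A\gamma\theta^2$ is convex on $I$, and Jensen's inequality gives
$$\mathbb E[\pi_Q(M)-\pi_Q(X)\,;\,X\in I]\le A\gamma\,\mathbb E[(X-M)^2\,;\,X\in I]\le A\gamma|I|^3 .$$
By (4), profit is at most $\Pi_0-\frac12\int_\Theta\lambda$ for small $\gamma$. Hence $\Pi^N(\gamma)=\Pi_0$. Moreover, every optimum has $\lambda=0$ almost everywhere and no pooling interval, so the buyer learns $X$ and buys $Q_0(X)$.

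**Part (iii).** The upper bound follows from (4) and (6).

For the lower bound, let $\Lambda(\theta)=(\theta-\kappa'(0))(1-F_0(\theta))$. Then $\Lambda'=(\kappa'(0)-\varphi)f$, so $\Lambda'(\theta_*)=0$. Put
$$l=\theta_*-\delta,\qquad x=l+\delta/4,\qquad m=\mathbb E[X\mid l<X<\theta_*].$$
Since $\Lambda(l)=\Lambda(\theta_*)+o(\delta)$, we can fix $\delta>0$ so small that $l>\underline\theta$, $m>x$, and
$$\tau:=(x-\kappa'(0))(1-F_0(l))-\Lambda(\theta_*)>0 .$$

Pool $(l,\theta_*)$ and reveal all other values. Let $q=\gamma D(x,m)/(x-l)$, and offer $Q=\max\{Q_0,\ q\mathbf 1_{[x,\bar\theta]}\}$. Regret is zero on $[x,\theta_*]$. On $[l,x)$ it equals $q(x-\theta)\le\gamma D(x,m)\le\gamma D(\theta,m)$. So the outcome is learning-proof. In (4),
$$\int_\Theta\lambda=q\big(\Lambda(\theta_*)-\Lambda(x)\big)+O(q^2),\qquad G=q\,(x-\kappa'(0))\big(F_0(x)-F_0(l)\big)+O(q^2).$$
Profit is therefore $\Pi_0+\tau q+O(q^2)$, and $q$ is a fixed positive multiple of $\gamma$. ∎

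### A.7. Proof of Theorem 3

A near-optimal family satisfies the hypothesis of Section A.4. Take $\rho=1/2$, so that $h_\rho=h$. Fix a small $\delta>0$ such that $\alpha':=\theta_*+5\delta<\alpha$ and $\beta':=\bar\theta-\delta>\beta$. Let $(\tilde Q,X,\tilde M)$ be the ladder of Lemma 4 on $[\alpha',\beta']$. For $z\in[\theta_*+\delta,\theta_*+4\delta]$, put
$$e(z)=(Q(z)-Q_0(z))^2+\sum_{C:\,z\in C^+}H_C^2 .$$

**Step 1: Splicing at $z$.** We build a competing outcome. Its allocation is $Q$ on $[\underline\theta,z]$ and $\max\{Q(z),\tilde Q\}$ above $z$. Its estimate is $M$ when $M$ lies in a cell with $C^+\subseteq[\underline\theta,z)$, and $\tilde M$ otherwise.

The first of these events is determined by $M$ and implies $X<z$, so it does not meet the ladder's pools. The new estimate is therefore a conditional mean of $X$. For small $\gamma$ we have $Q(z)<Q_0(\alpha')$, so the new allocation equals $\tilde Q$ on $[\alpha',\bar\theta]$. Both (1) and the difference $\pi_Q(M)-\pi_Q(X)$ depend only on the allocation between $X$ and $M$. Thus the competitor is learning-proof, and it keeps the gains of the retained cells and of the ladder.

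On $(z,\alpha')$, the new allocation exceeds $Q_0$ by at most $e(z)^{1/2}$, and does so on an interval of length at most $Ae(z)^{1/2}$. This loses at most $Ae(z)^{3/2}$. Any cell that is neither retained nor contained in $[z,\bar\theta]$ has $z\in C^+$. By Lemma 2(a), such cells contribute at most $A\gamma e(z)$ to the original profit. Comparing the two profits through (4), near-optimality yields
$$S(z)\ge\gamma^2\int_{\alpha'}^{\beta'}k_\rho-A\big(\gamma e(z)+e(z)^{3/2}\big)-o(\gamma^2),\tag{10}$$
uniformly in $z$.

**Step 2: Choosing $z$.** Let $y\in\{\theta_*,\theta_*+2\delta\}$ and $Z=[y+\delta,y+2\delta]$. By the second assertion of Lemma 2(b), for small $\gamma$ every cell with $C^+\cap Z\ne\emptyset$ lies in $[y,\bar\theta]$. Since $|C^+|\le3H_C$, the first assertion gives
$$\int_Ze(z)\,dz\le A\int_y^{\bar\theta}\lambda.\tag{11}$$

Apply (11) with $y=\theta_*$. Since $\int_\Theta\lambda=O(\gamma)$, there is $z_1\in[\theta_*+\delta,\theta_*+2\delta]$ with $e(z_1)=O(\gamma)$. Then (9) and (10) give $\int_{z_1}^{\bar\theta}\lambda=O(\gamma^{3/2})$.

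Apply (11) again with $y=\theta_*+2\delta$. There is now $z_2\in[\theta_*+3\delta,\theta_*+4\delta]$ with $e(z_2)=O(\gamma^{3/2})$. By (10),
$$S(z_2)\ge\gamma^2\int_{\alpha'}^{\beta'}k_\rho-o(\gamma^2),$$
and (9) gives $\int_{z_2}^{\bar\theta}\lambda=O(\gamma^2)$.

**Step 3: Identifying the rungs.** Lemma 3 applies at $z_2$ and yields $W(\alpha',\beta')\le A\delta\gamma^2+o(\gamma^2)$. At most two cells straddle $\alpha$ or $\beta$, and their lengths vanish, so $W(\alpha,\beta)\le W(\alpha',\beta')+o(\gamma^2)$. As $\delta$ is arbitrary,
$$W(\alpha,\beta)=o(\gamma^2).$$

The coefficients in $W$ are bounded away from zero on $[\alpha,\beta]$. Hence the cells contained in $[\alpha,\beta]$ cover all but $o(1)$ of its length. By Markov's inequality, so do those among them with
$$|H_C-\gamma h(\theta_C)|\le\varepsilon\gamma\quad\text{and}\quad|d_C|\le\varepsilon\gamma/2.$$
Take these cells as the intervals $C_j$. Part (i) is immediate. Part (ii) holds because $Q$ varies by at most $A\eta H_C=o(\gamma)$ on each of them.

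Finally, if $X\in C_j$ and $M\notin C_j$, then almost surely $X\in C^+\setminus C$ for some other cell $C$. These sets have total length at most $4\eta(\bar\theta-\underline\theta)$, which proves (iii). ∎

### A.8. Proofs from Section 6

**Proof of Proposition 1.** Without disclosure, Section A.6 shows that the buyer learns $X$ and buys $Q_0(X)$, and that the seller earns $\Pi_0$. His surplus is therefore $U_0-\gamma\,\mathbb ED(X,\theta_0)$.

Along a near-optimal family, his surplus is
$$\mathbb EV_Q(M)=U_0+\int_\Theta(1-F_0)(Q-Q_0)\,d\theta-\mathbb ER_Q(X,M).$$
The last expectation lies between $0$ and $A\gamma\,\mathbb E(X-M)^2$. It is $o(\gamma)$, because all cells shrink in a covered market.

To bound the integral, apply Theorem 3 with $[\alpha,\beta]=[\underline\theta+\varepsilon,\bar\theta-\varepsilon]$. Since $\theta_j$ is the midpoint of $C_j$, each $C_j$ contributes at most $|C_j|(\varepsilon\gamma+o(\gamma))$ in absolute value. The remaining types have total length at most $3\varepsilon$, and (9) gives $\int_\Theta(Q-Q_0)^2\le A\gamma^2$. By the Cauchy–Schwarz inequality, they contribute at most $A\sqrt\varepsilon\,\gamma$. As $\varepsilon$ is arbitrary, the integral is $o(\gamma)$.

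The seller's strict gain follows from Theorem 2(ii). ∎

**Proof of Proposition 2.** Take a learning-proof outcome. Conditional on $X=\theta_i$, let $q_i$ be the expectation of $Q(M)$ and $r_i$ the expectation of $R_Q(X,M)$. The buyer's conditional expected utility is $u_i=V_Q(\theta_i)-r_i$.

Type $\theta_{i+1}$ could buy whatever type $\theta_i$ buys, so $V_Q(\theta_{i+1})\ge u_i+(\theta_{i+1}-\theta_i)q_i$. Since $V_Q(\theta_1)=0$, induction gives
$$u_i\ge\sum_{j<i}(\theta_{j+1}-\theta_j)q_j-\sum_jr_j .$$
By (1), $\sum_jr_j\le A\gamma\,\mathbb E(X-M)^2$. Hence profit is at most
$$\mathbb E\big[v(X)Q(M)-\kappa(Q(M))\big]+\sum_jr_j\ \le\ \Pi_0-B\,\mathbb E\big(Q(M)-Q_0(X)\big)^2+A\gamma\,\mathbb E(X-M)^2,$$
where we used the strong convexity of $\kappa$.

Regularity makes $Q_0$ strictly increasing on the finite support. So there is $s>0$ with $|Q_0(\theta_i)-Q_0(\theta_j)|\ge s|\theta_i-\theta_j|$ for all $i$ and $j$. Therefore
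$$\mathbb E\big(Q(M)-Q_0(X)\big)^2\ge\mathbb E\operatorname{Var}(Q_0(X)\mid M)\ge s^2\,\mathbb E(X-M)^2 .$$
For $\gamma<Bs^2/A$, profit is at most $\Pi_0$, and it is strictly less unless $M=X$ almost surely. Full disclosure attains $\Pi_0$. ∎
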